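\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\calerr}{calerr}
\DeclareMathOperator{\ch}{ch}
\newcommand{\E}{\mathbb E}

\title{Sequential Calibration of Rare Events:\\ Optimal Bounds Independent of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster is \emph{calibrated} if the events to which it gives probability $p$ occur with frequency close to $p$. Dai and Fishelson proved that expected cumulative $\ell_1$-calibration error $O(T^{0.662942288})$ is achievable over $T$ adversarial binary outcomes, and Noarov has since shown that the optimal exponent $\gamma^*$ is below $0.60791$. We show that the horizon can be removed from such bounds altogether. For every $T$ there is a forecaster with expected error $O(\E[(Y+1)^{\gamma^*}\log^5(Y+2)])$, where $Y$ is the number of positive outcomes. The forecaster is not told $Y$, and the constant does not depend on $T$. The bound is optimal up to a power of $\log Y$, however large $T$ is. In contrast, a forecaster that is not told $T$ can be forced to have error linear in $Y$. We also give a random-walk labeling strategy showing that $\gamma^*\le 3/5$.
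\end{abstract}

\section{Introduction}

Calibration asks that probability forecasts mean what they say \cite{dawid}. If a forecaster announces a $1\%$ chance of a flood on many days, then a flood should occur on about $1\%$ of those days. Floods, equipment failures and many other events worth forecasting are rare. For such events, an error guarantee is informative only when it is smaller than the number of times the event occurs.

In \emph{sequential calibration}, a forecaster and an adversary interact for $T$ rounds. In round $t$ they simultaneously choose a prediction $p_t\in[0,1]$ and an outcome $y_t\in\{0,1\}$. Both may randomize and may use the past predictions and outcomes. The \emph{cumulative $\ell_1$-calibration error} and the number of positive outcomes are
\[
\calerr(T):=\sum_{p\in[0,1]}\Bigl|\sum_{t\le T:\,p_t=p}(y_t-p)\Bigr|,
\qquad Y:=\sum_{t\le T}y_t .
\]

Foster and Vohra \cite{fv} achieved expected error $O(T^{2/3})$. Dagan et al.\ \cite{dagan} lowered the exponent by an unspecified amount, and Dai and Fishelson \cite{df} obtained the explicit exponent $0.662942288$. It was then reduced to $0.65574$ by Chen \cite{chen}, to $0.6379$ by Zou \cite{zou}, and to $0.60791$ by Noarov \cite{noarov}. Zou and Noarov also proved that the minimax error is $T^{\gamma^*+o(1)}$ for a constant $\gamma^*$, and Noarov showed that $\gamma^*>0.58008$.

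These bounds say nothing when $Y\le T^{\gamma^*}$, since always predicting $0$ already gives error $Y$. This leads to the question: can the horizon $T$ be replaced by the number of events $Y$?

\subsection{Our contributions}

It can, with the optimal exponent and with no remaining factor that depends on $T$.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ such that, for every horizon $T\ge1$, some randomized forecaster satisfies
\[
\E[\calerr(T)]\le C\,\E\bigl[(Y+1)^{\gamma^*}\ln^5(Y+2)\bigr]
\]
against every adversary. Moreover, $\gamma^*\le 3/5$.
\end{theorem}

Since $Y\le T$, the theorem implies the bound $O(T^{3/5}\log^5T)$, which improves each of the explicit exponents above. The next theorem shows that the exponent is optimal for rare events as well, and that the forecaster must be told the horizon.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
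\item[(a)] For all $T\ge N\ge2$ and every forecaster, some adversary with $Y\le N$ forces $\E[\calerr(T)]=\Omega(N^{\gamma^*}/\log^6N)$.
\item[(b)] For every $N\ge1$ and every forecaster that is not told the horizon, there is a finite outcome sequence with at most $N$ ones at whose end the expected error is at least $N/144$.
\end{enumerate}
\end{theorem}

We do not determine $\gamma^*$. As in \cite{dagan,df}, the forecaster comes from a minimax argument, and we make no claim about its running time.

\paragraph{Related work and approach.}
Qiao and Valiant \cite{qv} introduced sign preservation to prove lower bounds. Dagan et al.\ \cite{dagan} combined it with Hart's minimax argument \cite{hart} to prove upper bounds, through a forecaster that alternately places and removes bias. Chen \cite{chen} ran this scheme on observed residuals. We use the weighted form of the game due to Noarov \cite{noarov}. The three-action rules, the filtering by ages, and the accounting by final excursions in Section~\ref{sec:block} are adapted from Zou \cite{zou}. We extend them to rounds of unequal weight, a logarithmic grid, and unequal budgets for the two signs. Trading one sign's budget against the other's is the idea behind the labelers of \cite{dagan,df}. Theorem~\ref{thm:main} is an analogue for calibration of the small-loss regret bounds in online learning \cite{cbl}.

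\paragraph{Removing the horizon.}
The probability of a rare event ranges over $\log T$ scales, and $\log T$ may be much larger than $Y$. Our main new idea is that the time remaining makes all but $O(\log Y)$ of these scales easy. Positive error at a large prediction can be cancelled by the zeros still to come. Negative error at a small prediction can absorb the ones still to come.

\paragraph{An explicit exponent.}
Our labeling strategy uses the expected maximum of a shifted random walk as a potential, in the spirit of follow-the-perturbed-leader \cite{kv}. The analysis rests on a basic fact of fluctuation theory \cite{feller}: seen from a fixed point, the left and right parts of a walk are independent.

\section{Preliminaries}

Write $[m]:=\{1,\dots,m\}$, $z_+:=\max\{z,0\}$ and $z_-:=\max\{-z,0\}$.

\subsection{Accounts}\label{sec:accounts}

Our forecaster keeps \emph{accounts}. Each account has a fixed \emph{value} $p\in[0,2]$ and a \emph{residual} $Z$, initially zero. To \emph{use} the account in round $t$ is to predict $\min\{p,1\}$ and then add $y_t-p$ to $Z$. Exactly one account is used in each round. If $p>1$, then $y_t-p\le y_t-1\le0$. Together with the triangle inequality, this gives
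\begin{equation}\label{eq:accounts}
\calerr(T)\le\sum_{\text{accounts}}|Z|.
\end{equation}

\subsection{The weighted sign-preservation game}

A pointer reveals letters $c_1,c_2,\ldots\in[m]$, at most $t$ in all, and may stop at any time. After seeing $c_s$, a labeler chooses a weight $w_s>0$. Position $s$ is \emph{right-preserved} if every later letter is larger than $c_s$, and \emph{left-preserved} if every later letter is smaller. The \emph{cost} of the word is
\[
\sum_{s\text{ right-preserved}}w_s+\sum_{s\text{ left-preserved}}1/w_s .
\]

\begin{definition}
An exponent $\gamma\in(1/2,1)$ is \emph{admissible} if there is a constant $C_0$ such that, for all $m,t\ge1$, some deterministic labeler has cost at most $C_0m^{2\gamma-1}t^\gamma$ on every word.
\end{definition}

For a random word and a nonempty word $h$, let $r(h)$ be the probability that $h$ is a prefix and its last position is right-preserved. Define $l(h)$ in the same way for left-preserved. We use the following result only for statements about $\gamma^*$. The bound with exponent $3/5$ does not depend on it.

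\begin{theorem}[{Zou \cite[Theorem 1, Section 3.1 and Lemma 6]{zou}}]\label{thm:zou}
There is $\gamma^*\in(1/2,2/3]$ such that the minimax expected error $V(T)$ satisfies $V(T)=T^{\gamma^*+o(1)}$ and $V(T)=\Omega(T^{\gamma^*}/\log^6T)$. Every random word over $[m]$ of length at most $t$ satisfies $\sum_h\sqrt{r(h)l(h)}\le m^{2\gamma^*-1}t^{\gamma^*}$.
\end{theorem}

\section{Overview of Theorem~\ref{thm:main}}

\subsection{Overview of Sections~\ref{sec:label} and~\ref{sec:block}}

Section~\ref{sec:label} shows that $3/5$ and $\gamma^*$ are admissible. Fix an admissible $\gamma$. By minimax, we may let the forecaster see the conditional mean $\mu_t$ of $y_t$. We call a sum of conditional means a \emph{mass}. Suppose for now that both the total mass and the number of ones are at most a known number $N$.

Section~\ref{sec:block} constructs a subroutine called a \emph{block}. It handles rounds of total mass at most $M\le N$ whose means lie within a factor $N^6$ of each other. Up to powers of $\log N$, its positive residuals total $MN^{\gamma-1}$ and its negative residuals total $M^{2\gamma-1}N^{1-\gamma}\le N^\gamma$. The first bound is linear in $M$, so it can be summed over many blocks. The second cannot.

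\subsection{Overview of Section~\ref{sec:horizon}}

We divide time into \emph{stages}. During each stage the number of remaining rounds falls by a factor $N^3$. Very small means have negligible mass within a stage. Very large means are sent to one \emph{reserve} account, whose value is high enough that later zeros will cancel any positive residual. Blocks handle the means in between.

Two stages later, all values used by a stage are so small that the remaining zeros hardly affect them. From then on, we predict these values until new ones have cancelled their negative residuals, and only afterwards do we start new work. Hence only the last two stages that did any work retain a large negative residual. Each such stage also drives its reserve down to $-\sqrt N$ on purpose, which limits the number of these stages to $O(\sqrt N)$. Finally, we remove the knowledge of $N$ by guessing larger and larger values.

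\section{A random-walk labeling strategy}\label{sec:label}

In this section, we prove the following theorem.

\begin{theorem}\label{thm:label}
For all $m,t\ge1$, some deterministic labeler has cost at most $8m^{1/4}t^{1/2}$. The exponents $3/5$ and $\gamma^*$ are admissible.
\end{theorem}

\subsection{Description of the strategy}

Let $B_0=0,B_1,\dots,B_{m+1}$ be a random walk with independent increments of density $\frac12e^{-|z|}$. The walk is used only inside expectations. The labeler keeps real numbers $\phi_0,\dots,\phi_{m+1}$, initially zero. Put $H_x:=B_x+\phi_x$, and for $x\in[m]$ put
\[
A_x:=H_x-\max_{y<x}H_y,\qquad A'_x:=H_x-\max_{y>x}H_y,\qquad
u_x:=\E(A_x)_+,\qquad u'_x:=\E(A'_x)_+ .
\]
Let $\eta:=2m^{1/4}t^{-1/2}$. On the letter $c$, the labeler resets $\phi_c$ so that $u_cu'_c=\eta^2$. This is possible because the product increases continuously from $0$ to $\infty$ with $\phi_c$. It then outputs $w=u_c/\eta$, so that $1/w=u'_c/\eta$.

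\subsection{Proof of Theorem~\ref{thm:label}}

\begin{lemma}\label{lem:step}
Each move increases $\mathcal F:=\E\max_xH_x$ by at most $\eta^2$.
\end{lemma}

\begin{proof}
We have $\mathcal F=\E\max_{y\ne c}H_y+\E(\min\{A_c,A'_c\})_+$. The first term does not depend on $\phi_c$ and the second is nonnegative, so it suffices to bound the second term after the move.

The variables $A_c$ and $A'_c$ depend on disjoint sets of increments, so they are independent. Also, $A_c$ is the increment $\xi=B_c-B_{c-1}$ plus an independent variable, and $\Pr(\xi>z+s)\ge e^{-s}\Pr(\xi>z)$ for all $z$ and all $s\ge0$. Hence $\Pr(A_c>s)\ge e^{-s}\Pr(A_c>0)$, and integrating gives $u_c\ge\Pr(A_c>0)$. Therefore
\[
\E(\min\{A_c,A'_c\})_+=\int_0^\infty\Pr(A_c>s)\Pr(A'_c>s)\,ds\le\Pr(A_c>0)\,u'_c\le\eta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
By Doob's inequality, initially $\mathcal F\le2\sqrt{2(m+1)}\le4\sqrt m$. By Lemma~\ref{lem:step}, at the end $\mathcal F\le4\sqrt m+t\eta^2=8\sqrt m$.

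The quantity $u_x$ depends only on $\phi_0,\dots,\phi_x$. So if position $s$ is right-preserved, then $u_{c_s}$ still equals $\eta w_s$ at the end. Right-preserved positions have distinct letters. The terms $(A_x)_+$ are the increments of the running maximum of $H$, so $\sum_xu_x\le\mathcal F-\E H_0=\mathcal F$. Symmetrically, $\sum_xu'_x\le\mathcal F-\E H_{m+1}=\mathcal F$. The cost is thus at most $2\mathcal F/\eta\le8m^{1/4}t^{1/2}$.

The labeler with $w\equiv1$ has cost at most $2t$. The better of the two labelers has cost at most $(8m^{1/4}t^{1/2})^{4/5}(2t)^{1/5}\le8m^{1/5}t^{3/5}$, so $3/5$ is admissible.

For $\gamma^*$, restrict the weights to $2^j$ with $|j|\le\lceil\log_2t\rceil$. Against a random word, choose at the prefix $h$ the permitted weight closest in ratio to $\sqrt{l(h)/r(h)}$. This prefix contributes at most $3\sqrt{r(h)l(h)}+(r(h)+l(h))/t$ to the expected cost. Since $\sum_h(r(h)+l(h))\le2t$, Theorem~\ref{thm:zou} bounds the expected cost by $5m^{2\gamma^*-1}t^{\gamma^*}$. By finite minimax, some randomized labeler has this expected cost on every fixed word. Replacing each weight by its expectation does not increase the cost, because $1/w$ is convex.
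\end{proof}

\section{From labeling to calibration on a bounded range of scales}\label{sec:block}

Fix an admissible $\gamma$. From now on, implied constants depend only on $\gamma$ and $C_0$.

\subsection{Rules with three actions}

Consider a sequence of letters $c_s\in[m]$ with masses $v_s>0$. A \emph{rule} gives each position an action in $\{+,-,\downarrow\}$, as a function of the sequence up to that position. Call $s$ \emph{right-safe} if all later letters are at least $c_s$, and \emph{left-safe} if all later letters are at most $c_s$. For a parameter $n\ge1$, define
\[
\ch^+:=\frac1n\sum_{\substack{s\text{ right-safe}\\ \text{with action }+}}v_s
\;+\;n\cdot\#\{c_s:\ s\text{ is right-safe with action }\downarrow\}.
\]
The second term counts distinct letters. Define $\ch^-$ in the same way, using left-safe positions and the actions $-$ and $\downarrow$.

\begin{lemma}\label{lem:rule}
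For all $m,n,M\ge1$ and $\lambda>0$, there is a rule such that every sequence of total mass at most $M$ has
\[
\ch^\pm\le1+O\bigl(\lambda^{\mp1}(m/n)^{2\gamma-1}M^\gamma\ln^2(2mM)\bigr).
\]
\end{lemma}

\begin{proof}
Let $a_s$ be the total mass of the positions in $(s_0,s]$, where $s_0$ is the last position before $s$ with a letter smaller than $c_s$, or $s_0=0$ if there is none. Define $b_s$ in the same way using larger letters.

If $a_s<1/m$, play $+$. Right-safe positions with the same letter have the same $s_0$, so these moves add at most $m\cdot(1/m)=1$ to $\ch^+$. Otherwise, if $b_s<1/m$, play $-$. These moves add at most $1$ to $\ch^-$. Sort all other positions into classes by $(\lfloor\log_2a_s\rfloor,\lfloor\log_2b_s\rfloor)$. There are $O(\ln^2(2mM))$ classes, and we treat each separately.

Fix a class, in which $2^i\le a_s<2^{i+1}$. A \emph{run} is a maximal stretch of equal letters in the subsequence formed by the class. We claim that if a run contains a right-safe position $s$, then every later run has a strictly larger letter. Otherwise the class has positions $s<k<s'$ with $c_k>c_s=c_{s'}$. Then $a_k$ is at most the mass of $(s,s']$, which equals $a_{s'}-a_s<2^i$, a contradiction. The symmetric claim holds for left-safe positions.

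For each $K=2^h\le M$ with $h\in\mathbb Z$, keep a weighted labeler with alphabet $[m]$ and budget $\lfloor M/K\rfloor$. The \emph{$K$-group} of a run consists of the positions at which the mass of the run so far, including the current position, lies in $[K,2K)$. A $K$-group has mass less than $2K$, and at most $M/K$ runs have one. When a $K$-group begins, send its letter to labeler $K$ and receive a weight $w$. Set
\[
\kappa:=\min\{K/n,\sqrt K\},\qquad u^+:=\kappa w/\lambda,\qquad u^-:=\kappa\lambda/w .
\]
Give the whole group the action $+$ if $u^+\ge K/n$, otherwise $-$ if $u^-\ge K/n$, and otherwise $\downarrow$. In the last case $\kappa<K/n$, so $u^+u^-=K$, and hence $u^+>n$ and $u^->n$.

In every case the group adds at most $2u^+$ to $\ch^+$. By the claim, it adds nothing unless its letter is right-preserved in the word sent to labeler $K$. The class therefore contributes at most
\[
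\frac{2C_0}{\lambda}\,m^{2\gamma-1}M^\gamma
\Bigl(\sum_{K\le n^2}\frac{K^{1-\gamma}}n+\sum_{K>n^2}K^{1/2-\gamma}\Bigr).
\]
Since $1/2<\gamma<1$, both geometric series are $O(n^{1-2\gamma})$. The bound on $\ch^-$ is symmetric.
\end{proof}

\subsection{Description of a block}

Let $N$ be sufficiently large, and put $\ell:=\ln N$. A block has a budget $M\in[\sqrt N,N]$ and a ceiling $q>0$. It receives rounds with $q/N^6\le\mu_t\le q$ and total mass at most $M$.

The block has levels $n=4,8,16,\dots$. At level $n$, the \emph{cell} of a mean $\mu$ is $\lfloor n\ln\mu\rfloor$, so at most $7n\ell$ cells occur. Cell $c$ has a plus account of value $e^{(c-1)/n}$ and a minus account of value $e^{(c+2)/n}$. At each level, each residue class of cells modulo $3$ has its own rule from Lemma~\ref{lem:rule}, with parameters $n$, $M$, $m=\lceil7n\ell\rceil$ and $\lambda=(N/M)^{1-\gamma}$. The block handles a round as follows.

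\paragraph{Correction.}
Suppose some account, of level $n$ and value $p$, has either $Z>1$ and $\mu_t\le pe^{-1/n}$, or $Z<-1$ and $\mu_t\ge pe^{1/n}$. Then use the first such account in a fixed order.

\paragraph{Placement.}
Otherwise, start at level $4$. Send the cell of $\mu_t$, with mass $\mu_t$, to its rule. If the action is $+$ or $-$, use the corresponding account of that cell. If it is $\downarrow$, repeat at the next level.

\medskip
Every account is first used in a placement, so its value is at most $e^{1/2}\mu_t<2\min\{q,1\}$.

\subsection{The block lemma}

We say that an account of level $n$ has \emph{noise at most $\Xi$} if every set $J$ of consecutive uses of it satisfies
\begin{equation}\label{eq:noise}
\Bigl|\sum_{t\in J}(y_t-\mu_t)\Bigr|\le\frac1{4n}\sum_{t\in J}\mu_t+1+4n\Xi .
\end{equation}

\begin{lemma}\label{lem:block}
Every placement terminates, and the block uses $O(\ell^4MN^{\gamma-1})$ accounts. If all of them have noise at most $\Xi\ge0$, then after each round of the block
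\[
\sum Z_+=O\bigl((1+\Xi)\,\ell^4MN^{\gamma-1}\bigr),\qquad
\sum Z_-=O\bigl((1+\Xi)\,\ell^4M^{2\gamma-1}N^{1-\gamma}\bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rule}, there is a constant $C_1$ such that every rule at a level $n\le N$ has
\[
\ch^+\le X:=C_1\ell^3MN^{\gamma-1},\qquad \ch^-\le X':=C_1\ell^3M^{2\gamma-1}N^{1-\gamma}.
\]
Here $X\le X'$, and $4\le X\le N/2$ for large $N$. The most recent position is always right-safe, so an action $\downarrow$ at level $n$ forces $n\le X$. Hence only levels $n\le2X$ are reached. There are $O(\ell)$ such levels, with $O(\ell X)$ accounts in all.

\paragraph{Positive residuals.}
Accounts with $Z\le1$ contribute $O(\ell X)$. Consider an account that currently has $Z>1$, at level $n$ and cell $c$, with value $p$. Let $s$ be its last use that began with residual at most $1$, and let $J$ consist of its uses from $s$ on. Use $s$ is a placement, since a correction cannot take the residual from at most $1$ to above $1$.

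At every placement $t>s$ of the block, this account had residual above $1$ and was not eligible for correction. So $\mu_t>pe^{-1/n}\ge e^{(c-2)/n}$. The cell of $\mu_t$ is therefore at least $c-2$ at level $n$, and at least $\lfloor c/2\rfloor-1$ at level $n/2$. Each rule sees only one residue class modulo $3$, so two facts follow:
\begin{enumerate}
\item[(i)] every placement in $J$ is right-safe for its rule at level $n$;
\item[(ii)] if $n>4$, then $s$ is a right-safe position with action $\downarrow$ at the cell $\lfloor c/2\rfloor$ of level $n/2$.
\end{enumerate}
By \eqref{eq:noise},
\[
Z\le2+4n\Xi+\sum_{t\in J}\Bigl(\bigl(1+\tfrac1{4n}\bigr)\mu_t-p\Bigr).
\]
Corrections in $J$ and placements in a minus account have $\mu_t\le pe^{-1/n}$, so their terms are nonpositive. A placement in a plus account has $p\ge\mu_te^{-2/n}$, so its term is at most $3\mu_t/n$.

Now sum over the accounts with $Z>1$. By (i), the terms $3\mu_t/n$ total $O(X)$ at each level. A cell of level $n/2$ is the parent of four accounts, so by (ii) the terms $2+4n\Xi$ total $O((1+\Xi)X)$ at each level $n>4$. At level $4$ they total $O((1+\Xi)\ell)$. Hence $\sum Z_+=O((1+\Xi)\ell X)$.

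\paragraph{Negative residuals.}
For an account with $Z<-1$, let $s$ be its last use that began with residual at least $-1$. It is a placement because $p<2$. Later placements have $\mu_t<e^{(c+3)/n}$, so (i) and (ii) hold with ``left-safe''. By \eqref{eq:noise},
\[
-Z\le2+4n\Xi+\sum_{t\in J}\Bigl(p-\bigl(1-\tfrac1{4n}\bigr)\mu_t\Bigr).
\]
Corrections in $J$ and placements in a plus account have $\mu_t\ge pe^{1/n}$, so their terms are nonpositive. A placement in a minus account has $p\le\mu_te^{2/n}$, so its term is at most $3\mu_t/n$ because $n\ge4$. Summing as before gives $\sum Z_-=O((1+\Xi)\ell X')$.
\end{proof}

\section{Removing the horizon}\label{sec:horizon}

In this section, we prove the following theorem.

\begin{theorem}\label{thm:reduction}
If $\gamma$ is admissible, then for every $T$ some randomized forecaster satisfies $\E[\calerr(T)]=O(\E[(Y+1)^\gamma\ln^5(Y+2)])$ against every adversary. The constant does not depend on $T$.
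\end{theorem}

\subsection{Description of the strategy}

Fix an adversary, and let $\mu_t$ be the conditional mean of $y_t$ given the history. We first describe a deterministic forecaster that sees $\mu_t$.

\paragraph{Epochs.}
Play is divided into epochs with budgets $N=N_0,4N_0,16N_0,\dots$, where the constant $N_0$ is a large power of $4$. An epoch ends at time $T$, or as soon as the sum of $\mu_t+y_t$ over its rounds exceeds $N-2$. Its mass and its number of ones are thus both at most $N$. Each epoch has its own accounts, among them a \emph{zero account} of value $0$.

\paragraph{Stages.}
In the epoch with budget $N$, put $Q:=N^3$. Round $t$ belongs to \emph{stage} $i\ge0$ if $Q^i\le T-t+1<Q^{i+1}$, so stage indices decrease over time. Put $q_i:=Q^{1-i}$. A stage does no work until it is \emph{activated} in Step~4 below.

An activated stage runs a sequence of blocks with ceiling $q_i$ and budgets $\sqrt N,2\sqrt N,\dots$. It moves to the next block when a round would take the current block over its budget, so no budget exceeds $N$. If $i\ge2$, the stage also has a \emph{reserve} account of value $q_i$.

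The accounts of stage $i$ are \emph{retired} once $T-t+1<Q^{i-1}$. A reserve is \emph{open} if it is not retired and its residual exceeds $-\sqrt N$.

\paragraph{Debts.}
A reserve that has positive residual when its epoch ends becomes a \emph{debt}. A debt of value $q$, from an epoch with budget $N$, is \emph{payable} in round $t$ if its residual is positive, $\mu_t\le q/2$, and it has been used fewer than $4N/q$ times since becoming a debt.

\paragraph{The forecaster.}
In each round, perform the first step that applies.
\begin{enumerate}
\item If a reserve of the current epoch is open, use it.
\item If some debt is payable, use the most recent payable debt.
\item If a retired account of the current epoch has residual at most $-1$, use the first such account.
\item Activate the current stage $i$, if it is not yet activated. If $\mu_t<Q^{-i-1}$, use the zero account. If $\mu_t>q_i$, use the reserve of stage $i$. Otherwise pass the round to the current block of stage $i$.
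\end{enumerate}
The case $\mu_t>q_i$ arises only for $i\ge2$, so the reserve exists when it is needed.

\subsection{Lemmas for the proof of Theorem~\ref{thm:reduction}}

Fix an epoch with budget $N$, and let $\ell=\ln N$. Expectations and probabilities in this subsection are conditional on the history at the start of the epoch.

\begin{lemma}\label{lem:stages}
The following hold on every run.
\begin{enumerate}
\item[(a)] Step~1 uses the reserve of stage $i$ at most $3Q^i/N^2$ times. At most one reserve is open at a time. While the reserve of stage $i$ is open, at least $Q^i/2$ rounds remain.
\item[(b)] The epoch activates $O(\sqrt N)$ stages, and the budgets of all its blocks sum to $O(N)$. It uses $O(\ell^4N^\gamma)$ accounts, which is at most $N$ if $N_0$ is large.
\end{enumerate}
\end{lemma}

\begin{proof}
After $U$ uses, the reserve has residual at most $N-Uq_i$. Step~1 requires residual above $-\sqrt N$, so it applies at most $3N/q_i=3Q^i/N^2$ times. A reserve can become open only in Step~4, and Step~4 runs only when no reserve is open. After stage $i$ ends, its reserve cannot reopen, and it is used in every round for as long as it stays open. So at least $Q^i-1-3Q^i/N^2\ge Q^i/2$ rounds remain while it is open. This proves (a). In particular, a reserve has residual at most $-\sqrt N$ when it retires.

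Let $i_1>\dots>i_k$ be the activated stages. For $j\le k-2$ we have $i_k\le i_j-2$, so stage $i_j$ was retired when stage $i_k$ was activated. Step~3 did not apply in that round. Hence, at that time,
\begin{equation}\label{eq:cleared}
\text{every account of the stages }i_1,\dots,i_{k-2}\text{ had residual greater than }-1.
\end{equation}
Each of the $k-2$ corresponding reserves thus received more than $\sqrt N-1$ ones, which gives $k=O(\sqrt N)$.

If a stage has mass $W_i$, its last budget is at most $\max\{\sqrt N,2W_i\}$, so its budgets sum to at most $2\sqrt N+4W_i$. Summing over activated stages gives $O(N)$. The count of accounts now follows from Lemma~\ref{lem:block}.
\end{proof}

For the purposes of \eqref{eq:noise}, we assign the level $n=\sqrt N$ to each reserve.

\begin{lemma}\label{lem:noise}
There is a random variable $\Xi\ge0$ with $\E\Xi=O(\ell)$ such that, during the epoch, all block accounts and reserves have noise at most $\Xi$.
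\end{lemma}

\begin{proof}
Consider an account of level $n$, and let $\theta=1/(4n)$. A \emph{start} is the moment just before its first use, or just after a use with outcome $1$. The account used in round $t$ is determined before $y_t$, and $e^z-1-z\le z^2$ for $|z|\le1$. So, with sums over the uses of the account since a given start,
\[
\exp\Bigl(\pm\theta\sum(y_t-\mu_t)-\theta^2\sum\mu_t\Bigr)
\]
is a supermartingale with initial value $1$. Let $\Xi$ be the largest exponent ever reached by one of these processes. By Lemma~\ref{lem:stages}, the epoch has at most $2N$ starts. Listed in chronological order, they are stopping times. Ville's inequality gives $\Pr(\Xi>x)\le4Ne^{-x}$, so $\E\Xi=O(\ell)$.

Now let $J$ be any set of consecutive uses. To bound $\sum_J(y_t-\mu_t)$, we may assume that $J$ contains a one. The uses up to and including the first one contribute at most $1$, and the rest begin at a start. To bound $\sum_J((1-\theta)\mu_t-y_t)$, extend $J$ backwards over zeros until a start is reached, which can only increase the sum. These two bounds give \eqref{eq:noise}.
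\end{proof}

\begin{lemma}\label{lem:epoch}
At the end of the epoch, its accounts other than a debt satisfy $\E\sum|Z|=O(\ell^5N^\gamma)$.
\end{lemma}

\begin{proof}
Stage $i$ has fewer than $Q^{i+1}$ rounds, so each activated stage sends mass at most $1$ to the zero account. The residual of that account is nonnegative and has expectation $O(\sqrt N)$.

Consider the positive parts of the other residuals. Step~3 never leaves a residual positive, and a reserve that is not a debt has nonpositive residual. By Lemmas~\ref{lem:block} and~\ref{lem:stages}(b), the block accounts contribute $O((1+\Xi)\ell^4N^\gamma)$.

Now consider the negative parts. The accounts in \eqref{eq:cleared} are never used again, so each contributes at most $1$, for a total of $O(\ell^4N^\gamma)$. Let $i$ be one of the last two activated stages. After retirement, its accounts are used in fewer than $Q^{i-1}$ rounds, at values at most $2q_i$. This adds at most $2$ to their negative parts. Before retirement, Lemma~\ref{lem:block} bounds the negative parts of its blocks by a geometric series in $M$, with sum $O((1+\Xi)\ell^4N^\gamma)$.

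It remains to bound the reserve of stage $i$ before retirement. After its last use that began with residual above $-\sqrt N$, the residual is above $-\sqrt N-1$. All later uses come from Step~4 and have $\mu_t>q_i$. By \eqref{eq:noise} with $n=\sqrt N$, they lower the residual by at most $\sqrt N/4+1+4\sqrt N\,\Xi$. Taking expectations completes the proof.
\end{proof}

Let $W:=\sum_{t\le T}\mu_t$ be the mass of the whole game.

\begin{lemma}\label{lem:debt}
Let $Z$ be the residual at time $T$ of the debt left by the epoch, or $0$ if there is none. Then $\E|Z|\le3+N\Pr(W\ge N^3/8)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stages}(a), there is at most one debt. Suppose it comes from stage $i$ and that $R$ rounds remain when the epoch ends. Write $q=q_i$. Then $R\ge Q^i/2$, and the initial residual is at most $N$. Let $U$ count the later uses.

Each use has $\mu_t\le q/2$, so the conditional expectation of $e^{y_t/2}$ is at most $e^{q/3}$. Hence $\exp(Z/2+qU/8)$ is a supermartingale. Using $z_+\le2e^{z/2}$, we get $\E(Z-N+qU/4)_+\le2$ at time $T$. The residual never falls below $-1$, so
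\[
|Z|\le1+(Z-N+qU/4)_++N\cdot\mathbf 1_{\mathcal E},\qquad
\mathcal E:=\{Z>0,\ U<4N/q\}.
\]

We show that $\mathcal E$ implies $W\ge N^3/8$. On $\mathcal E$, the debt is payable in every remaining round with $\mu_t\le q/2$. Each such round is therefore taken by Step~1, by this debt, or by a more recent debt. This debt takes at most $4N/q\le8R/N^2$ rounds. In a later epoch with budget $N'$ and $Q'=N'^3$, every activated stage $i'$ has $Q'^{\,i'}\le R$. So that epoch spends at most $4R/N'^2$ rounds in Step~1, by Lemma~\ref{lem:stages}(a), and its debt takes at most $4R/N'^2$ rounds. All these counts sum to less than $R/2$. At least $R/2$ rounds thus have $\mu_t>q/2$, and $W\ge qR/4\ge N^3/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\begin{proof}
An epoch with budget $N>N_0$ begins only if $W+Y>N/4-2\ge N/8$. By \eqref{eq:accounts} and Lemmas~\ref{lem:epoch} and~\ref{lem:debt},
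\[
\E[\calerr(T)]\le O(1)+\sum_N O(N^\gamma\ln^5N)\Pr(W+Y\ge N/8)+\sum_NN\Pr(W\ge N^3/8),
\]
where the sums range over the budgets. The conditional expectation of $e^{-y_t}$ is at most $e^{-\mu_t/2}$, so $\E e^{W/2-Y}\le1$. If $W+Y\ge x$ and $Y<x/4$, then $W/2-Y\ge x/8$. Hence
\[
\Pr(W+Y\ge x)\le\Pr(Y\ge x/4)+e^{-x/8}.
\]
The budgets grow geometrically, so the first sum is $O(\E[(Y+1)^\gamma\ln^5(Y+2)])$ and the second is $O(1+\E Y^{1/3})$. This proves the bound, with some constant $C$, for the forecaster that sees $\mu_t$.

It remains to remove access to $\mu_t$. For fixed $T$, only finitely many budgets, stages, levels and cells can occur. All predictions therefore lie in a finite set that does not depend on the adversary. Consider the finite zero-sum game between deterministic forecasters using this set and deterministic adversaries, with payoff
\[
\calerr(T)-C(Y+1)^\gamma\ln^5(Y+2).
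\]
Against any mixed adversary, $\mu_t$ is a function of the history, so our construction is a deterministic reply with nonpositive expected payoff. By the minimax theorem, one randomized forecaster has nonpositive expected payoff against every adversary.
\end{proof}

\section{The main theorem and its optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:label}, Theorem~\ref{thm:reduction} applies with $\gamma=\gamma^*$, which gives the stated bound. It also applies with $\gamma=3/5$. Since $Y\le T$, this gives $V(T)=O(T^{3/5}\log^5T)$, and so $\gamma^*\le3/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Play zeros for the first $T-N$ rounds, and let $S$ be the expected error at that point. Continuing with zeros gives expected error at least $S$. Alternatively, the last $N$ rounds form a game of horizon $N$, in which the adversary can force error arbitrarily close to $V(N)$. By the triangle inequality, the total expected error is then at least this amount minus $S$. One of the two options forces $\Omega(V(N))$, and Theorem~\ref{thm:zou} finishes the proof.
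\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We run a binary search over scales, as in the sign-preservation strategies of \cite{qv}. Let $j_1,\dots,j_N$ be the nodes on a uniformly random root-to-leaf path of the complete binary search tree on $[2^N-1]$. Batch $k$ draws independent outcomes of mean $\nu_k:=8^{-j_k}$. It ends at its first one, or after $1/(8\nu_k)$ rounds. Each batch thus has at most one positive outcome, and has one with probability between $1/9$ and $1/8$.

Let $Z_p$ be the running sum of $y_t-p$ over the rounds with prediction $p$. Given $j_1,\dots,j_k$, let $F_k(p)$ be the probability that all later means exceed $2p$, and $G_k(p)$ the probability that all later means are below $p/2$. During batch $k$, call $p$ \emph{low} if $p<\nu_k/2$, \emph{high} if $p>2\nu_k$, and \emph{middle} otherwise. Then $F_k\ge1/2$ at low and middle values, and $G_k\ge1/2$ at high and middle values. Define
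\begin{align*}
\Psi_k&:=\sum_{p\text{ low}}F_k(p)(Z_p)_++\sum_{p\text{ high}}G_k(p)(Z_p)_-&&\text{before batch }k,\\
\Psi'_k&:=\sum_p\bigl(F_k(p)(Z_p)_++G_k(p)(Z_p)_-\bigr)&&\text{after batch }k.
\end{align*}
Then $\Psi_1=0$ and $\E\Psi_{k+1}=\E\Psi'_k$, and $\Psi'_N$ is the final calibration error.

Fix a batch. Write $\Delta$ for the change during the batch, and let $Y_{\rm lo},Y_{\rm mid},Y_{\rm hi}$ count its ones by the type of prediction. During the batch, $(Z_p)_+$ is a submartingale for low $p$, and $(Z_p)_-$ is a submartingale for high $p$. Since $z_\pm=(|z|\pm z)/2$, we obtain
\[
\E[\Psi'_k-\Psi_k]\ge\frac14\,\E\Bigl[\Delta\sum_p|Z_p|+\Delta\sum_{p\text{ low}}Z_p-\Delta\sum_{p\text{ high}}Z_p+\sum_{p\text{ middle}}|Z_p|\Bigr],
\]
where the last sum is evaluated after the batch. The second and third terms together have expectation at least $\frac12\E[Y_{\rm lo}+Y_{\rm hi}]$.

For the last term, condition on $j_1,\dots,j_k$ and the history before the batch. The middle residuals then sum to $z+Y_{\rm mid}-u$, where $z$ is fixed and $0\le u\le1/4$. This has absolute value at least $1/4$ either whenever $Y_{\rm mid}=1$ or whenever $Y_{\rm mid}=0$, and the second event is the more likely one. So the last term has expectation at least $\frac14\E Y_{\rm mid}$. Altogether,
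\[
\E[\Psi'_k-\Psi_k]\ge\frac14\,\E\Bigl[\Delta\sum_p|Z_p|\Bigr]+\frac1{16}\cdot\frac19 .
\]
Summing over $k$, the first terms telescope to a nonnegative quantity, so $\E\Psi'_N\ge N/144$. The outcomes do not depend on the predictions, so some fixed sequence forces at least this expected error.
\end{proof}

\end{document}
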